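# The cost of adaptation in adaptive MPC: a Kalman filter formula for the deadbeat case and a law near the stability boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive model predictive control corrects its model while it regulates the plant, and the corrections are paid for in closed-loop cost. Available guarantees bound this cost from above through the squared initial parameter error. This work asks what the cost actually is, for a noise-free linear plant under tube MPC with a least mean squares estimate projected onto the prior set. Suppose first that the input matrix is known and invertible, every entry of the state matrix is unknown, and the input is not penalized. If the error covariance of an associated Kalman filter is small enough, it bounds the infinite horizon cost from both sides. The two bounds are explicit, dimension-free and equal to first order. For general plants and weights, we study small initial states that excite a simple, nearly marginal mode. The sign of one coefficient, if nonzero, decides whether the cost follows an explicit square-root law or adaptation can be worse than a frozen estimate by an unbounded factor. Two examples illustrate the results.

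## I. Introduction

Model predictive control (MPC) chooses its inputs by optimizing over the predictions of a model. When the model is uncertain, the scheme of Lorenzen, Cannon and Allgöwer [1] uses a membership set to secure the constraints and a least mean squares (LMS) estimate to predict the cost.

Moreno-Mora, Beckenbach and Streif [2] bound the infinite horizon (IH) cost of this scheme a priori. Their bound contains a term quadratic in the initial parameter error, and they name the benefit of online adaptation as something still to be quantified. Köhler [3] obtains upper bounds with such a term for nonlinear plants with noise. Liu, Shi and De Schutter [4] bound the suboptimality caused by a fixed model with a small error. These upper bounds do not determine which initial errors are expensive, or whether adapting is cheaper than not adapting.

Classical adaptive control offers partial answers. Bursting is well known [5], and lower bounds exist for bursts driven by perturbations [6]. Some scalar continuous-time loops can be solved in closed form [7]. The limit of the estimate is stabilizing for almost all initial conditions in certain designs [8], but not in general [9]. Local phase portraits near a marginal estimate have been studied by bifurcation methods [10], [11].

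This work asks which property of the initial estimate determines the cost, and gives two answers.

1. In the fully actuated deadbeat case, while constraints and projection are inactive, the cost is governed by the Kalman filter of the *initial* closed loop. A lower bound holds under the usual gain condition. An upper bound that matches it to first order holds when the scaled filter covariance has trace below one. The limit estimate stabilizes every excited mode, for every initial state for which the gain condition holds.
2. For the general scheme of [2], we analyze small initial states near a simple, nondegenerate crossing of the stability boundary. We obtain either the leading term of the cost or an unbounded loss from adaptation.

Sec. II describes the scheme, Sec. III contains the results, and Sec. IV evaluates them in examples.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_S^2=x^\top Sx$. The conjugate transpose of $w$ is $w^H$. A matrix is stable if its spectral radius is below one. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

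## II. Problem setup and preliminaries

The plant and the IH cost are

$$x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k,\qquad J_\infty=\sum_{k=0}^\infty\|x_k\|_Q^2+\|u_k\|_R^2 .$$

States and inputs must lie in a compact set $\mathbb Z=\{(x,u):Fx+Gu\le\mathbf 1\}$.

**Assumption 1 (Uncertainty and weights).** The matrices are $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i$, and $\theta^*$ lies in a known compact polytope $\Theta$. Further, $Q\succ0$, $R\succeq0$ and $R+B(\theta)^\top B(\theta)\succ0$ on $\Theta$.

This covers the weights $R\succ0$ of [2]. It also allows $R=0$ when $B$ is invertible.

### A. Parameter estimation

The membership set $\Theta_k$ consists of the parameters in $\Theta$ that reproduce the first $k$ transitions. Let $D(x,u)$ have the columns $A_ix+B_iu$, $i=1,\dots,p$, and put $D_k=D(x_k,u_k)$. The measured prediction error is $D_k(\theta^*-\hat\theta_k)$, so the LMS update from $\hat\theta_0\in\Theta$ reads

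$$\hat\theta_{k+1}=\operatorname{proj}_\Theta\big(\hat\theta_k+\mu D_k^\top D_k(\theta^*-\hat\theta_k)\big),\qquad \mu>0,\quad \mu\sup_{\mathbb Z}\|D\|^2<1. \tag{1}$$

As in [2], the projection is onto $\Theta$. Our results do not apply to projection onto $\Theta_k$.

### B. Adaptive MPC

Predicted inputs have the form $Kx+v_l$, and the tube sections are $\mathbb X_{l|k}=\{z_l\}\oplus\alpha_l\mathbb X_0$ with $\alpha_l\ge0$. At time $k$ the controller minimizes

$$\sum_{l=0}^{N-1}\big(\|\hat x_l\|_Q^2+\|K\hat x_l+v_l\|_R^2\big)+\|\hat x_N\|_P^2 \tag{2}$$

over $(v,z,\alpha)$, where $\hat x_l$ is predicted from $x_k$ with the parameter $\hat\theta_k$. It requires $x_k\in\mathbb X_{0|k}$, $(z_N,\alpha_N)\in\mathbb X_f$, and

$$(x,Kx+v_l)\in\mathbb Z,\qquad A(\theta)x+B(\theta)(Kx+v_l)\in\mathbb X_{l+1|k}$$

for all $l<N$, $x\in\mathbb X_{l|k}$ and $\theta\in\Theta_k$. It applies $u_k=Kx_k+v_0$. The resulting IH cost is $J_\infty^{\rm MPC}$.

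**Assumption 2 (Design).** With $A_{cl}=A+BK$, the matrix $P\succ0$ satisfies $A_{cl}^\top PA_{cl}+Q+K^\top RK\preceq P$ on $\Theta$. The compact polytope $\mathbb X_0$ has the origin in its interior. The set $\mathbb X_f=\{(z,\alpha):\alpha\ge0,\ H_Tz+h_T\alpha\le\mathbf 1\}$ is an admissible, robustly invariant terminal set as in [2, Asm. 3].

The scheme is then recursively feasible [1]. Near the origin it is linear in the state.

**Lemma 1.** *Under Assumptions 1–2 there are $r>0$ and a smooth gain $K_N(\theta)$ with the following property. If $\|x_k\|\le r$, the MPC problem is feasible and $u_k=K_N(\hat\theta_k)x_k$, for every $\hat\theta_k\in\Theta$ and $\Theta_k\subseteq\Theta$.*

*Proof.* By Assumption 1, (2) is a strictly convex quadratic in $v$. Its unconstrained minimizer is linear in $x_k$ and smooth in $\hat\theta_k$, hence $O(\|x_k\|)$ uniformly on $\Theta$. Take $z_l=0$ and $\alpha_l=c_l\|x_k\|$, with $c_0,\dots,c_N$ chosen successively so that the tube inclusions hold for all $\theta\in\Theta$. The remaining constraints have right-hand side $\mathbf 1$, so they hold for small $\|x_k\|$. ∎

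The true plant under the gain of an estimate $\theta$ has the matrix

$$M(\theta)=A(\theta^*)+B(\theta^*)K_N(\theta),$$

and we write $M_k=M(\hat\theta_k)$.

## III. Closed-loop IH performance bounds

We first relate the deadbeat loop to a Riccati equation. We then turn to the general scheme.

### A. The deadbeat case

**Assumption 3 (this subsection only).** $B$ is known and invertible, $\theta$ lists the entries of $A$, and $R=0$.

Now $K_N(\theta)=-B^{-1}A(\theta)$ for every horizon, so $M_k=A(\theta^*)-A(\hat\theta_k)$ is the parameter error itself. While $\|x_k\|\le r$ and the projection is inactive, the loop is

$$x_{k+1}=M_kx_k,\qquad M_{k+1}=M_k-\mu_kx_{k+1}x_k^\top \tag{3}$$

with $\mu_k=\mu$. We analyze (3) for arbitrary $(M_0,x_0)$ and for all gains with

$$\frac{\mu}{1+\mu\|x_k\|^2}\le\mu_k\le\mu . \tag{4}$$

The lower end is the normalized gain of the projection algorithm [12]. Put

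$$t_k=\mu_k\|x_k\|^2,\qquad \omega_k=\prod_{j<k}(1-t_j).$$

The gain condition in (1) corresponds to $t_k<1$. For the normalized gain it holds automatically.

Consider the Riccati recursion

$$\Sigma_0=\mu x_0x_0^\top,\qquad \Sigma_{k+1}=\mu x_0x_0^\top+M_0\Sigma_k(I+\Sigma_k)^{-1}M_0^\top . \tag{5}$$

It belongs to the Kalman filter for a fictitious system with matrix $M_0$, scalar process noise entering along $\sqrt\mu\,x_0$, and the full state measured in unit noise. Let $\mathcal V=\operatorname{span}\{M_0^kx_0:k\ge0\}$. By standard filtering theory [13], $\Sigma_k$ increases to a fixed point $\Sigma$ with range $\mathcal V$, and $M_0(I+\Sigma)^{-1}$ is stable on $\mathcal V$. Define

$$s=\operatorname{tr}\Sigma,\qquad \mathcal I=\log\det(I+\Sigma)\ \ge\ \log(1+s).$$

A classical identity, recalled in the Appendix, gives

$$\mathcal I=2\sum_{|\lambda_i|>1}\log|\lambda_i|+\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\mu f(\varphi)\big)\,d\varphi,\qquad f(\varphi)=\|(e^{\mathrm i\varphi}I-M_0)^{-1}x_0\|^2, \tag{6}$$

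where the $\lambda_i$ are the eigenvalues of $M_0$ on $\mathcal V$. The next result connects this filter to the nonlinear loop.

**Proposition 1.** *Let (3)–(4) hold with $t_j<1$ for $j<k$. Then*

$$\mu\sum_{j=0}^k\omega_jx_jx_j^\top\preceq\Sigma_k,\qquad \prod_{j<k}\det(I+\Sigma_j)\le\prod_{j<k}\omega_{j+1}^{-1}. \tag{7}$$

*Proof.* Replacing $x_j$ by $\sqrt\mu\,x_j$ and $\mu_j$ by $\mu_j/\mu$, we may take $\mu=1$. The idea is to write the filter with the closed-loop states as a redundant basis.

Let $X_k=[x_0,\dots,x_k]$. Summing the updates in (3) gives

$$M_0x_j=x_{j+1}+\sum_{i<j}x_{i+1}\,\mu_ix_i^\top x_j .$$

Hence $M_0X_k=[x_1,\dots,x_{k+1}]L_k$, where $L_k$ is upper triangular with unit diagonal and entries $\mu_ix_i^\top x_j$ for $i<j$. Define positive definite matrices by

$$\Gamma_0=1,\qquad \Gamma_{k+1}=\operatorname{diag}\big(1,\ L_k^{-\top}(\Gamma_k+X_k^\top X_k)L_k^{-1}\big).$$

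Then

$$X_{k+1}\Gamma_{k+1}^{-1}X_{k+1}^\top=x_0x_0^\top+M_0X_k(\Gamma_k+X_k^\top X_k)^{-1}X_k^\top M_0^\top .$$

The matrix inversion lemma shows that $X_k\Gamma_k^{-1}X_k^\top$ obeys (5). Since $\det L_k=1$, we obtain

$$\Sigma_k=X_k\Gamma_k^{-1}X_k^\top,\qquad \det\Gamma_k=\prod_{j<k}\det(I+\Sigma_j).$$

Both parts of (7) therefore follow, by inversion and by taking determinants, from the single inequality

$$\Gamma_k\preceq\operatorname{diag}(\omega_0^{-1},\dots,\omega_k^{-1}). \tag{8}$$

This holds for $k=0$. To pass from $k$ to $k+1$, it suffices to show that every $\xi\in\mathbb R^{k+1}$ and $\zeta=L_k\xi$ satisfy

$$\sum_{j=0}^k\frac{\xi_j^2}{\omega_j}+\|X_k\xi\|^2\le\sum_{j=0}^k\frac{\zeta_j^2}{\omega_{j+1}}. \tag{9}$$

Put $h_j=\sum_{i=j}^k\xi_ix_i$, so that $\zeta_j=\xi_j+\mu_jx_j^\top h_{j+1}$. Let $\beta_j=2\mu_j-\mu_j^2(1+\|x_j\|^2)$. By (4),

$$\beta_j-(1-t_j)=(1-\mu_j)\big(\mu_j(1+\|x_j\|^2)-1\big)\ge0 .$$

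Expanding $h_j=h_{j+1}+\xi_jx_j$ and completing the square yields

$$\xi_j^2+\|h_j\|^2-\|h_{j+1}\|^2=2\zeta_j\frac{\xi_j}{\mu_j}-\beta_j\frac{\xi_j^2}{\mu_j^2}\le\frac{\zeta_j^2}{1-t_j}. \tag{10}$$

Divide by $\omega_j$ and sum over $j$. The weights $1/\omega_j$ start at one and are nondecreasing, and $h_{k+1}=0$. Summation by parts gives

$$\sum_{j=0}^k\frac{\|h_j\|^2-\|h_{j+1}\|^2}{\omega_j}\ge\|h_0\|^2=\|X_k\xi\|^2 .$$

This proves (9). ∎

Letting $k\to\infty$ leads to the main result.

**Theorem 1.** *Consider (3)–(4) in any dimension.*

*(i) If $t_k<1$ for all $k$, then*

$$-\sum_{k=0}^\infty\log(1-t_k)\ \ge\ \mathcal I .$$

*In particular, the normalized gain gives $\mu\sum_k\|x_k\|^2\ge\mathcal I$ for all $M_0$ and $x_0$.*

*(ii) If $s<1$, then $t_k\le s$ for all $k$, and*

$$\log(1+s)\le-\sum_{k=0}^\infty\log(1-t_k)\le-\log(1-s), \tag{11}$$

$$\operatorname{tr}(Q\Sigma)-\|Q\|\frac{s^2}{1+s}\ \le\ \mu\sum_{k=0}^\infty\|x_k\|_Q^2\ \le\ \frac{\operatorname{tr}(Q\Sigma)}{1-s}. \tag{12}$$

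*(iii) If $t_k<1$ for all $k$, then $M_k$ converges to a matrix that leaves $\mathcal V$ invariant and is stable on it, and $x_k\to0$ exponentially.*

*Proof.* (i) Let $\omega_\infty=\lim_k\omega_k$. By (7),

$$\frac1k\sum_{j<k}\log\det(I+\Sigma_j)\le-\log\omega_\infty ,$$

and the left side tends to $\mathcal I$. For the normalized gain, $-\log(1-t_k)=\log(1+\mu\|x_k\|^2)\le\mu\|x_k\|^2$.

(ii) Suppose $t_j<1$ for $j<k$. Taking the trace in (7) gives

$$1-\omega_{k+1}=\sum_{j\le k}\omega_jt_j\le\mu\sum_{j\le k}\omega_j\|x_j\|^2\le s .$$

So $1-t_k\ge\omega_{k+1}\ge1-s>0$, and induction extends this to all $k$. Together with (i), this proves (11).

By (7), $W=\mu\sum_k\omega_kx_kx_k^\top$ satisfies $W\preceq\Sigma$. Since $1-s\le\omega_k\le1$,

$$\operatorname{tr}(QW)\le\mu\sum_k\|x_k\|_Q^2\le\frac{\operatorname{tr}(Q\Sigma)}{1-s}.$$

By (i), $\operatorname{tr}W\ge1-\omega_\infty\ge s/(1+s)$. Thus $\Sigma-W$ is positive semidefinite with trace at most $s^2/(1+s)$, which gives (12).

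(iii) See the Appendix. ∎

The theorem transfers to the constrained scheme under conditions on the initial data alone.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\Theta$ contain the ball of radius $r_\theta$ about $\hat\theta_0$. Suppose*

$$s<1,\qquad s\le\mu r^2,\qquad \|M_0\|\,s\le(1-s)\,r_\theta .$$

*Then the adaptive MPC is feasible and follows (3) with $\mu_k=\mu$ for all $k$. Hence $\mu J_\infty^{\rm MPC}$ satisfies both bounds in (12).*

*Proof.* Along (3), $\mu\|x_k\|^2\le s\le\mu r^2$, so Lemma 1 applies. Also $M_{k+1}=M_k(I-\mu x_kx_k^\top)$ gives $\|M_k\|\le\|M_0\|$. By (11),

$$\|M_k-M_0\|_F\le\|M_0\|\sum_jt_j\le\|M_0\|\frac{s}{1-s}\le r_\theta .$$

The projection is therefore never active. ∎

For $Q=I$ and $\mathcal I<\log2$, the inequalities $\sum_kt_k\ge1-\omega_\infty$ and $1+s\le e^{\mathcal I}$ turn Theorem 1 into

$$1-e^{-\mathcal I}\ \le\ \mu\sum_k\|x_k\|^2\ \le\ \frac{e^{\mathcal I}-1}{2-e^{\mathcal I}}. \tag{13}$$

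Under Corollary 1, then, $\mu J_\infty^{\rm MPC}=\mathcal I+O(\mathcal I^2)$ as $\mathcal I\to0$, with absolute constants.

Formula (6) now describes what adaptation does. A frozen stable loop costs $\frac1{2\pi}\int f$, by Parseval's identity. To leading order, adaptation replaces $f$ by $\mu^{-1}\log(1+\mu f)$. It also charges $2\mu^{-1}\log|\lambda_i|$ for each excited unstable pole, however small $x_0$ is.

**Remark 1.** Both sides of (11) are attained at $M_0=0$: the left by the normalized gain and the right by $\mu_k=\mu$.

**Remark 2.** Inequality (10) is the energy inequality behind the $H^\infty$ theory of LMS [14], run backward in time. The choice of (5) is suggested by continuous time. If $\dot x=Mx$ and $\dot M=-\mu xx^\top$, then $W=\mu\int_0^txx^\top$ solves $\dot W=\mu x_0x_0^\top+M_0W+WM_0^\top-W^2$ exactly. That adaptive loop is an instance of Kailath's Chandrasekhar equations [15].

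### B. General plants near the stability boundary

We now drop Assumption 3 and keep $\mu$ fixed. The plant may be underactuated, $B$ may be uncertain, and $R$ may be positive definite.

Let $\theta_c$ be an interior point of $\Theta$ at which $M_c=M(\theta_c)$ has spectral radius one. Suppose its spectrum on the unit circle is one algebraically simple real eigenvalue or one algebraically simple conjugate pair. Near $\theta_c$, let $\lambda(\theta)$ be this eigenvalue and $w(\theta)$ a smooth left eigenvector, so that $w^HM=\lambda w^H$. Let $v_c$ be the right eigenvector at $\theta_c$ with $w(\theta_c)^Hv_c=1$. Take both vectors real in the real case. Define

$$b(\theta)=|\lambda(\theta)|^2-1,\qquad \eta(\theta,x)=|w(\theta)^Hx|^2 .$$

For real symmetric $S$, put $\langle S\rangle=v_c^HSv_c$ in the real case and $\langle S\rangle=2v_c^HSv_c$ in the complex case. With $K_c=K_N(\theta_c)$, define the symmetric matrix $S_\sigma$ by

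$$x^\top S_\sigma x=-\nabla b(\theta_c)^\top D(x,K_cx)^\top D(x,K_cx)(\theta^*-\theta_c),$$

and set

$$\sigma=\langle S_\sigma\rangle,\qquad \ell=\langle Q+K_c^\top RK_c\rangle .$$

Thus $\sigma>0$ means that learning from the critical mode moves its pole inward. Write $b_k=b(\hat\theta_k)$ and $\eta_k=\eta(\hat\theta_k,x_k)$.

**Theorem 2.** *Let Assumptions 1–2 hold, let $\theta_c$ be as above with $\sigma\ne0$, and fix $\kappa>0$. There are $\varepsilon_0,C,c>0$ such that the following holds whenever $0<\|x_0\|^2\le\kappa\eta_0$ and $\varepsilon:=\|\hat\theta_0-\theta_c\|+\|x_0\|\le\varepsilon_0$.*

*(i) If $\sigma>0$, then*

$$\Big|J_\infty^{\rm MPC}-\frac{\ell}{\mu\sigma}\Big(b_0+\sqrt{b_0^2+2\mu\sigma\eta_0}\Big)\Big|\le C\varepsilon^2 .$$

*(ii) If $\sigma<0$ and $b_0+\sqrt{2\mu|\sigma|\eta_0}>C\varepsilon^2$, then $J_\infty^{\rm MPC}\ge c$.*

*Moreover, if $\sigma<0$, there are initial data $(\hat\theta_0,x_0)\to(\theta_c,0)$ for which the cost with the estimate frozen at $\hat\theta_0$ tends to zero, while $J_\infty^{\rm MPC}$ stays bounded away from zero.*

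*Proof.* Implied constants depend only on the plant, the design, $\theta_c$ and $\kappa$.

*Step 1: the critical mode stays dominant.* Let $\Pi(\theta)$ be the spectral projector of $M(\theta)$ for the noncritical eigenvalues. Choose an inner product norm $|\cdot|_*$ in which $M_c\Pi(\theta_c)$ is a strict contraction, and put $\psi(\theta,x)=|\Pi(\theta)x|_*^2$. Near $\theta_c$ we have $\eta+\psi\asymp\|x\|^2$ and, for some $q<1$,

$$\eta(\theta,M(\theta)x)=(1+b(\theta))\,\eta(\theta,x),\qquad \psi(\theta,M(\theta)x)\le q\,\psi(\theta,x). \tag{14}$$

In a small neighborhood $\mathcal N$ of $(\theta_c,0)$, Lemma 1 applies, the projection is inactive, and $\hat\theta_{k+1}-\hat\theta_k=O(\|x_k\|^2)$. With $\psi_k=\psi(\hat\theta_k,x_k)$, this gives

$$\eta_{k+1}=(1+b_k)\eta_k+O(\|x_k\|^4),\qquad \psi_{k+1}\le q\psi_k+O(\|x_k\|^4).$$

Initially $\psi_0\le\kappa'\eta_0$ for a constant $\kappa'\ge1$. If $\psi_k\le\kappa'\eta_k$, then

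$$\kappa'\eta_{k+1}-\psi_{k+1}\ge\big[\kappa'(1+b_k-q)-O(\|x_k\|^2)\big]\eta_k\ge0,$$

provided $\mathcal N$ is small enough. So $\|x_k\|^2\asymp\eta_k$ up to and including the first exit from $\mathcal N$.

Put $E_k=\sum_{j<k}\eta_j$ and $d_k=\varepsilon+E_k$. Over the same times, $\|\hat\theta_k-\theta_c\|=O(d_k)$ and $\|x_k\|^2=O(\varepsilon^2+E_k)$. Hence, for small $c_1>0$ and $\varepsilon_0$, the trajectory remains in $\mathcal N$ as long as $E_k\le c_1$. Call such times $k$ *local*. At local times,

$$\eta_k=\eta_0+\sum_{j<k}b_j\eta_j+O\Big(\sum_{j<k}\eta_j^2\Big). \tag{15}$$

Since $\eta_0=O(\varepsilon^2)$, $b_j=O(d_j)$ and $\sum_{j<k}\eta_j^2\le E_k^2$, we get $\eta_k=O(d_k^2)$. It follows that $\sum_{j<k}\eta_j^2=O(d_k^2E_k)$.

*Step 2: averaging.* On symmetric matrices, the map $T\mapsto T-M_c^\top TM_c$ has the eigenvalues $1-\lambda_i\lambda_j$, $i\le j$, where the $\lambda_i$ are those of $M_c$. Exactly one of these vanishes, so the range has codimension one. The functional $\langle\cdot\rangle$ vanishes on this range and equals one on the matrix of the form $\eta(\theta_c,\cdot)$. Thus for every symmetric $S$ there is a $T$ with

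$$x^\top Sx=\langle S\rangle\,\eta(\theta_c,x)+x^\top Tx-(M_cx)^\top T(M_cx).$$

Evaluate this at $x_j$. Replacing $\theta_c$ by $\hat\theta_j$ on the right causes an error $O(d_j\eta_j)$, and the $T$ terms then telescope. At local times,

$$\sum_{j<k}x_j^\top Sx_j=\langle S\rangle E_k+O(d_k^2).$$

The stage cost is $x_j^\top(Q+K_c^\top RK_c)x_j+O(d_j\eta_j)$, and $b_{j+1}-b_j=-\mu x_j^\top S_\sigma x_j+O(d_j\eta_j)$. So the cost incurred before time $k$ is $\ell E_k+O(d_k^2)$, and

$$b_k=b_0-\mu\sigma E_k+O(d_k^2).$$

Insert this in (15) and use $2\sum_{j<k}E_j\eta_j=E_k^2-\sum_{j<k}\eta_j^2$. The result is

$$\eta_k=\eta_0+(b_0+\delta_k)E_k-\tfrac12\mu\sigma E_k^2,\qquad \delta_k=O(d_k^2). \tag{16}$$

Decrease $c_1$ so that $|\delta_k|\le C_1\varepsilon^2+\frac14\mu|\sigma|E_k$ at local times, for a constant $C_1$.

*Step 3: the case $\sigma>0$.* Since $\eta_k\ge0$, (16) gives

$$\tfrac14\mu\sigma E_k^2\le\eta_0+(|b_0|+C_1\varepsilon^2)E_k .$$

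Thus $E_k=O(\varepsilon)$ and $E_{k+1}=E_k+O(d_k^2)=O(\varepsilon)$, uniformly over local $k$. For small $\varepsilon_0$, all times are therefore local. The limit $E=\lim_k E_k$ is positive and $O(\varepsilon)$, and $\eta_k\to0$. By (16),

$$\tfrac12\mu\sigma E^2-b'E-\eta_0=0\qquad\text{with } b'=b_0+O(\varepsilon^2).$$

The positive root is Lipschitz in $b'$, uniformly in $\eta_0$. Together with $J_\infty^{\rm MPC}=\ell E+O(\varepsilon^2)$, this proves (i).

*Step 4: the case $\sigma<0$.* Suppose all times are local. Then (16) gives

$$0=\eta_0/E+b_0+\delta+\tfrac12\mu|\sigma|E,$$

where $\delta=O((\varepsilon+E)^2)$ and $|\delta|\le C_1\varepsilon^2+\frac14\mu|\sigma|E$. The second estimate forces $E=O(\varepsilon)$, and the first then gives $\delta=O(\varepsilon^2)$. By the inequality of arithmetic and geometric means, $b_0+\sqrt{2\mu|\sigma|\eta_0}\le C\varepsilon^2$.

Under the hypothesis of (ii) there is therefore a last local time $k$. Then $\sum_{j\le k}\eta_j>c_1$, and $Q\succ0$ gives $J_\infty^{\rm MPC}\ge c$.

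For the last claim, take $x_0=\tau\operatorname{Re}v_c$ with $\tau\downarrow0$. Since $\sigma\ne0$, we have $\nabla b(\theta_c)\ne0$. We can thus choose $\hat\theta_0=\theta_c+O(\tau)$ with $b_0=-\sqrt{\mu|\sigma|\eta(\theta_c,x_0)}$. Part (ii), with a suitable fixed $\kappa$, applies for small $\tau$. With the estimate frozen, (14) shows that the state stays $O(\tau)$ and the cost is $O(\tau^2/|b_0|)=O(\tau)$. ∎

**Remark 3.** The two signs correspond to the elliptic and hyperbolic phase portraits near a line of equilibria [10]; see [11] for adaptive systems. Theorem 2 adds the value of the cost and the comparison with a frozen estimate.

## IV. Numerical examples

All numbers below are evaluated from the formulas of Sec. III.

*Similar errors with different costs.* Let $n=2$, $B=Q=I$, $R=0$ and $A(\theta^*)=\frac12I$. Let $\Theta$ bound the diagonal entries of $A$ by $0.7$ and the others by $0.2$ in modulus. Take unit boxes for $\mathbb Z$ and $\mathbb X_0$, and

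$$K=0,\qquad P=6I,\qquad \mathbb X_f=\{\|z\|_\infty+\alpha\le1\},\qquad \mu=0.4 .$$

Every matrix in $\Theta$ has induced $2$-norm and $\infty$-norm at most $0.9$. So Assumptions 1–3 hold, and Lemma 1 holds with $r=5/9$.

Let $x_0=\tau(1,1)^\top$ with $\tau\downarrow0$. Corollary 1 applies to each initial error below, and (6) and (13) give the last column.

| $M_0$ | $\lVert\theta^*-\hat\theta_0\rVert^2/\mu$ | $J_\infty^{\rm MPC}$ for small $\tau$ |
|---|---|---|
| $0.99\,I$ | $4.90$ | $\approx100.5\,\tau^2$ |
| $I$ | $5.00$ | $\approx2.24\,\tau$ |
| $I+0.1\,e_1e_2^\top$ | $5.03$ | $\approx0.89\sqrt\tau$ |
| $\operatorname{diag}(1.01,1.02)$ | $5.15$ | between $0.144$ and $0.164$ |

Here $e_1,e_2$ are the unit vectors, and the third row uses $\int_{\mathbb R}\log(1+\varphi^{-4})\,d\varphi=2\sqrt2\,\pi$. The LMS inequality [2, Lem. 1] bounds each cost by $2\tau^2$ plus the middle column. That bound barely separates four cases whose costs have four different orders.

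*Harmful adaptation.* Consider $x_{k+1}=\frac12x_k+\theta^*u_k$ with $\theta^*=10$, $\Theta=[0.1,12]$, $|x|\le10$ and $|u|\le1$. Take $Q=\frac34$, $R=P=N=1$, $K=0$, $\mu=\frac12$, $\mathbb X_0=[-1,1]$ and $\mathbb X_f=\{|z|+\alpha\le10\}$. All assumptions of [2] hold, and

$$K_1(\theta)=-\frac{\theta}{2(1+\theta^2)},\qquad M(\theta)=\frac12-\frac{5\theta}{1+\theta^2}.$$

The marginal estimates are $3$ and $1/3$. With $v_c=1$, both have $\ell=0.7725$.

At $\theta_c=3$ we find $\sigma=0.126$. The choice $\hat\theta_0=3$ then gives $J_\infty^{\rm MPC}\approx4.35|x_0|$ for small $x_0\ne0$, whereas the frozen loop has infinite cost.

At $\theta_c=1/3$ we find $\sigma=-1.566$. The choice $\hat\theta_0=\frac13-|x_0|/10$ gives $b_0\approx-0.72|x_0|$ and $\sqrt{2\mu|\sigma|\eta_0}\approx1.25|x_0|$. The frozen loop costs about $1.07|x_0|$, but the adaptive cost stays above a positive constant as $x_0\to0$. This happens even though the parameter error never increases.

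## V. Conclusion

In the fully actuated deadbeat case with small filter covariance, one Riccati equation determines the IH cost of adaptive MPC to first order. The cost depends on the poles and the resolvent of the initial closed loop, which the norm of the parameter error does not capture. For general plants near a simple stability crossing, the sign of $\sigma$ separates an explicit cost law from an unbounded loss due to adaptation. Noise, transients that activate the constraints or the projection, and degenerate crossings for general plants are not covered.

## Appendix

*Proof of (6).* Restrict all matrices to $\mathcal V$ and put $M_f=M_0(I+\Sigma)^{-1}$. For $|z|=1$, the fixed point equation of (5) gives the return difference identity

$$(zI-M_f)(I+\Sigma)(zI-M_f)^H=(zI-M_0)(zI-M_0)^H+\mu x_0x_0^\top .$$

Take log-determinants and average over the circle. By Jensen's formula, the mean of $\log|z-\lambda|$ is $\max\{0,\log|\lambda|\}$. Since $M_f$ is stable, (6) follows.

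*Proof of Theorem 1(iii).* Scale to $\mu=1$. From (3) and (4),

$$\|M_k\|_F^2-\|M_{k+1}\|_F^2=\mu_k(2-t_k)\|x_{k+1}\|^2\ge\frac{\|x_{k+1}\|^2}{1+\|x_k\|^2}.$$

The right side is summable, hence eventually at most $1/2$. So $x_k$ is bounded, and therefore square summable. It follows that $M_k$ has a limit $M_\infty$ and that $\omega_\infty>0$.

By induction, $x_k\in\mathcal V$ and $M_k\mathcal V\subseteq\mathcal V$. We may thus restrict (3) to $\mathcal V$ and assume that $\mathcal V$ is the whole space.

Suppose $w^HM_\infty=\lambda w^H$ with $|\lambda|\ge1$. Put $a_k=w^Hx_k$ and $g_k=w^H(M_k-M_\infty)$. Then

$$g_{k+1}=g_k-\mu_ka_{k+1}x_k^\top,\qquad \lambda a_k=a_{k+1}-g_kx_k .$$

Take squared norms in both equations and eliminate the cross term:

$$\|g_{k+1}\|^2+\mu_k(1-t_k)|a_{k+1}|^2=\|g_k\|^2-\mu_k|g_kx_k|^2+\mu_k|\lambda a_k|^2 .$$

By (4), $1-t_k\le\mu_k\le1$. Also $\mu_k|g_kx_k|^2\le t_k\|g_k\|^2$. Hence $\nu_k=\|g_k\|^2+|a_k|^2$ satisfies $\nu_{k+1}\ge(1-t_k)\nu_k$.

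Since $\nu_k\to0$ and $\omega_\infty>0$, we get $\nu_0=0$. This means $w^Hx_0=0$ and $w^HM_0=\lambda w^H$, so $w$ is orthogonal to $\mathcal V$ and must vanish. Thus $M_\infty$ is stable. In a suitable norm, the matrices $M_k$ are eventually uniform strict contractions, so $x_k\to0$ exponentially. ∎
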